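# A Worst-Case Sample-Size Threshold for Using Margins in Multi-Way Associations

Claude

*Autonomous unpublished manuscript*

*Document frequencies should make a sample go further. Li and Church (2007) quantify the gain for m-way associations with a large-sample variance formula. We ask how large the sample must be before some estimator delivers that variance on every corpus, of any size, up to a fixed small fraction of the worst-case margin-free variance. The answer is $m^{(1+o(1))m}$ documents, far more than the $2^m$ cells of the table. Below this threshold there are corpora for which the formula gives variance zero, and yet simple scaling, which ignores the margins, is asymptotically minimax. If all margins up to a fixed order r are known, the threshold becomes $\exp(\Theta(m^r\log m))$. A small change to the sketch removes the obstacle: with O(m) randomly signed document frequencies per word, O(m) sampled documents suffice to reach the formula within the same tolerance.*

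## 1. Introduction

We study the problem of estimating how many of $D$ documents contain all of $m$ given words. Li and Church (2007) permute the document IDs at random and keep the front of each postings list. These sketches yield the contingency table of a random sample of documents. Their margin-free (MF) baseline scales up the sample count. Their maximum likelihood estimator also uses the document frequencies $f_1,\dots,f_m$, and they derive its variance from large-sample theory.

For a fixed table and a growing sample, that variance is the classical efficiency bound. An index, however, fixes its sample size first and must then serve whichever table a query selects. We therefore ask when the efficiency bound becomes available for all tables at once, allowing any estimator.

Natural guesses are a polynomial in $m$, the number of margins, or $2^m$, the number of cells. Both are too small. The threshold is set by the worst conditioning of a 0/1 matrix.

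### 1.1 Tables, Margins, and Samples

A *cell* is a vector $x\in\{0,1\}^m$ recording which words occur in a document. The table $P$ gives the fraction of documents in each cell. We write $Pg=\sum_xP(x)g(x)$. The target is $\theta=P(\mathbf 1)=Py$, where $y$ is the indicator of the all-ones cell $\mathbf 1$.

Suppose that the joint frequencies of all sets of at most $r$ words are known, where $1\le r<m$. Li and Church treat $r=1$. Let $\mathcal L$ be the space of polynomials of degree at most $r$ on the cube. Let $\phi(x)$ be the vector of its

$$d=\sum_{j=0}^r\binom mj$$

monomials. Knowing the margins means knowing $Pg$ for every $g\in\mathcal L$.

An *estimator* is any function, possibly randomized, of $D$, the margins, and the cells of the first $n\le D$ documents in a uniformly random order. Thus $n$ corresponds to Li and Church's $D_s$.

Such a sample can be converted into $n$ independent draws from $P$. Draw $n$ indices from $\{1,\dots,D\}$ with replacement, and give each new index the next unused document of the sample. We use this conversion in all upper bounds.

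### 1.2 The Variance That the Margins Promise

Define

$$\sigma^2(P)=\min_{g\in\mathcal L}P(y-g)^2\le\theta(1-\theta).\tag{1}$$

For $r=1$ and a table without empty cells, Equation (70) of Li and Church assigns the estimate of $\theta$ the variance $(1-n/D)\,\sigma^2(P)/n$.

To verify this, note that the first diagonal entry of the inverse matrix in their formula is

$$\max_\nu\ \frac{\nu(\mathbf 1)^2}{\sum_x\nu(x)^2/(DP(x))},$$

where $\nu$ ranges over the nonzero changes to the table that preserve the margins. Write $\nu(x)=P(x)w(x)$. The constraint says that $w$ is orthogonal to $\mathcal L$ in $L^2(P)$, so the maximum is $D\sigma^2(P)$.

We drop the factor $1-n/D$ and take $\sigma^2/n$ as the benchmark. The *excess* over it, in terms of the mean square error (MSE), is

$$\mathcal E_r(m,n)=\inf_{\hat\theta}\ \sup_{\text{corpora with }D\ge n}\ \bigl[\,n\,\mathrm{MSE}(\hat\theta)-\sigma^2(P)\,\bigr].\tag{2}$$

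The MF estimator has MSE at most $1/(4n)$, so $0\le\mathcal E_r\le1/4$. An excess near $0$ means that the benchmark is attainable on all corpora. An excess near $1/4$ means that no estimator offers an appreciably better guarantee than MF.

### 1.3 A 22-Word Example

Number the words $0,\dots,21$. For $1\le j\le21$, let

$$S_j=\{j,\ j+1,\ j+3,\ j+5,\dots\}\cap\{1,\dots,21\}.$$

Let $(c_1,\dots,c_{21})=(1,-1,1,-2,3,-5,\dots,6765)$. After the first term, these are the Fibonacci numbers with alternating signs. The Fibonacci recurrence gives

$$\sum_jc_j\mathbb 1_{S_j}=\mathbb 1_{\{1\}},\qquad \sum_jc_j=4181,\qquad\sum_j|c_j|=17711.$$

Hence the two corpora in Table 1 have the same size, $D=21{,}892{,}001$, and the same document frequencies.

**Table 1.** Document counts in two corpora, classified by the words that are *absent*.

| Absent words | Corpus A | Corpus B |
|---|---|---|
| none | 4,181,000 | 4,176,819 |
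| $S_j$, for $1\le j\le21$ | $1000\lvert c_j\rvert$ | $1000\lvert c_j\rvert+c_j$ |
| $\{0,1\}$ | 1 | 0 |
| $\{0\}$ | 0 | 1 |

In each corpus, the non-empty absent sets have linearly independent indicator vectors. So $y$ agrees with an affine function on the occupied cells, and $\sigma^2=0$.

Nevertheless, the corpora are hard to tell apart. Their Hellinger affinity, $\operatorname{Aff}(P,Q)=\sum_x\sqrt{P(x)Q(x)}$, satisfies

$$1-\operatorname{Aff}\le\frac1{2D}\Bigl(\frac{21892}{4\cdot999}+2\Bigr)<\frac{3.74}D.$$

The laws $p,q$ of a million independent draws therefore have affinity $\rho\ge0.829$. The two answers differ by $\Delta=4181$ documents. The average of the two MSEs of any estimate of the count is at least

$$\frac{\Delta^2}2\sum\frac{pq}{p+q}\ge\frac{\Delta^2\rho^2}4.$$

Thus the root mean square error exceeds 1,700 documents on one of the corpora. The MF standard error is about 8,600, and the formula predicts zero.

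A single document, which the sample usually misses, changes what the margins imply about thousands of others. We will make this effect strong enough to erase the gain over MF altogether.

## 2. Outline of Results

Call a signed measure $\nu$ on the cube *null* if $\sum_x\nu(x)\phi(x)=0$. A *circuit* is a nonzero null measure with minimal support. Let

$$\kappa_r(m)=\max\bigl\{\,|c(x)/c(x')|:\ c\text{ is a circuit and }c(x')\ne0\,\bigr\}.$$

This is the circuit imbalance of the margin matrix (see Ekbatani, Natura, and Végh 2021). For two words, $\kappa_1(2)=1$.

Section 3 proves the main result.

**Theorem 1.** *Fix $r\ge1$ and $0<\varepsilon<1/8$. There is a constant $C$ with the following property. For all sufficiently large $m$ and all $n\ge C$, there is a finite family of corpora with the same size and the same margins up to order $r$. Each has at most $d$ occupied cells, $\sigma^2=0$, and $|\theta-\frac12|\le\varepsilon$. Every estimator satisfies, on some corpus of the family,*

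$$\mathrm{MSE}\ge\Bigl(\frac14-\varepsilon\Bigr)\min\Bigl\{\frac1n,\ \frac{\kappa_r(m-\lceil C\ln m\rceil)^2}{Cn^2}\Bigr\}.\tag{3}$$

The estimator may be told the family in advance. The constant $1/4$ cannot be increased, because of MF. Section 4 shows that the dependence on $\kappa_r$ is essentially right.

**Theorem 2.** *For all $m>r\ge1$ and $n\ge1$, there is an unbiased estimator that satisfies, on every corpus,*

$$\mathrm{MSE}\le\frac{\sigma^2}n+\frac{8d\,\kappa_r(m)^2\,(1+\ln(n+1))}{n^2}.\tag{4}$$

Section 5 evaluates $\kappa_r$. The case $r=1$ of the next statement is essentially due to Alon and Vũ (1997).

**Theorem 3.** *For fixed $r$ and $m\to\infty$,*

$$(1-o(1))\Bigl(\frac mr\Bigr)^r\ln m\ \le\ 2\ln\kappa_r(m)\ \le\ d\ln d=(1+o(1))\frac{m^r\ln m}{(r-1)!}.$$

Substituting into (3) and (4) locates the threshold.

**Corollary 4.** *Fix $r\ge1$ and $0<\gamma<1$, and let $m,n\to\infty$. Then*

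$$\mathcal E_r(m,n)\to\begin{cases}1/4&\text{if }\ \ln n\le(1-\gamma)(m/r)^r\ln m,\\[2pt] 0&\text{if }\ \ln n\ge(1+\gamma)\,m^r\ln m/(r-1)!.\end{cases}$$

*In particular, with document frequencies alone, the transition occurs at $n=m^{(1+o(1))m}$.*

Since no estimator avoids the threshold, a remedy has to change what is stored. Give every document $j$, with cell $x_j$, an independent uniform sign $\xi_j$. We call $\sum_j\xi_j\phi(x_j)$ a set of *signed margins*. For $r=1$ it consists of one global counter and one counter per word, namely the sum of the signs over that word's postings. Section 6 proves the following.

**Theorem 5.** *There is an absolute constant $C_0$ with the following property. Let $n\ge2$, and suppose that $\ell\ge C_0(d+\ln n)$ independent sets of signed margins are also stored, with signs independent of the sample. Then a closed-form estimator satisfies, on every corpus,*

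$$\mathrm{MSE}\le\frac{\sigma^2}n+\frac{4(d+1)\theta}{\ell n}+\frac9{n(n-1)},\tag{5}$$

*where the expectation includes the signs.*

Take $r=1$ and $\ell=n$, with $n$ at least a large constant times $m$. Each word stores at most $n$ postings and $n$ counters, and the excess is $O(m/n)$. The storage needed for a fixed excess in $(0,1/4)$ thus falls from $m^{(1+o(1))m}$ numbers per word to $O(m)$.

## 3. When Do the Margins Fail to Help?

We prove Theorem 1 by building a circuit with almost half its weight on one cell and almost none on another. The first cell will be the target. The second will be replaced by cells too rare to appear in the sample.

Call a set of cells *independent* if it supports no nonzero null measure, that is, if its vectors $\phi(x)$ are linearly independent. We use the following elementary facts.

- Every function on an independent set extends to a member of $\mathcal L$. So a table with independent support has $\sigma^2=0$.
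- A circuit has at most $d+1$ cells and can be scaled to be rational. Every null measure on its support is a multiple of it.
- Complementing a word, or adding a word with constant value, preserves null measures and circuits.

### 3.1 Gluing Tables Together

Let $A$ and $B$ be sets of cells over disjoint sets of words, and let $a\in A$ and $b\in B$. To *glue* $a$ to $b$, identify $x\in A$ with $(x,b)$ and $x'\in B$ with $(a,x')$. The two sets then share exactly one cell.

**Lemma 6.** *A measure on the glued set is null if and only if it is the sum of a null measure on $A$ and a null measure on $B$.*

*Proof.* Such a sum is null, because fixing variables does not raise the degree of a polynomial.

Conversely, let $\nu$ be null, and let $\nu_A,\nu_B$ be its marginals on the two sets of words. They are null and are supported on $A$ and $B$, respectively. Under our identification, $\nu-\nu_A-\nu_B$ vanishes off the shared cell. Its total mass is zero, so it vanishes there too. ∎

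In particular, suppose that two circuits are glued at cells where their values cancel. Their sum is again a circuit, since the only combinations of the two that vanish at the shared cell are multiples of that sum.

### 3.2 Concentrating a Circuit on One Cell

Throughout this section, $\|\cdot\|$ denotes the $\ell_1$ norm.

**Lemma 7.** *For $0<\eta\le1/2$ there are $R=R(r,\eta)$ and a rational circuit $\psi$ on $R$ words with $\psi(\mathbf 0)=1$, $\|\psi\|\le2+\eta$, and $|\psi(x)|\le\eta/2$ for all $x\ne\mathbf 0$.*

*Proof.* Let $R=J^r$ for a large integer $J$. Let $U_t$ be the uniform distribution on cells containing exactly $t$ words. Each coordinate of $U_t\phi$ is a polynomial in $t$ of degree at most $r$. Lagrange interpolation at $t=1,J,\dots,J^r$ gives

$$\phi(\mathbf 0)=\sum_{i=0}^r\lambda_i\,U_{J^i}\phi,\qquad\lambda_i=\prod_{j\ne i}\frac1{1-J^{i-j}}.$$

As $J\to\infty$, we have $\lambda_0\to1$ and $\lambda_i\to0$ for $i\ge1$. So for large $J$ there is a representation $\phi(\mathbf 0)=\sum_{x\ne\mathbf 0}w(x)\phi(x)$ with $\|w\|\le1+\eta$.

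Choose such a $w$ with least norm and, subject to that, least support. Its support is independent. Otherwise we could move $w$ in either direction along a null measure on its support. The norm would change linearly, hence not at all, until some coordinate vanished. Therefore $\psi=\delta_{\mathbf 0}-w$ is a circuit, and it is rational because $\psi(\mathbf 0)=1$.

The total mass of $\psi$ is zero, so its positive mass outside $\mathbf 0$ is at most $\eta/2$. A cell with negative mass contains some word. The cells containing that word have total mass zero and do not include $\mathbf 0$. So each negative entry also has absolute value at most $\eta/2$. ∎

**Lemma 8.** *Let $r<m_0\le m$ and $T=\lceil\log_2(d+1)\rceil$. On $m_0+RT$ words there is a rational circuit $c$, with distinct cells $x_{\rm hi}$ and $x_{\rm lo}$, such that*

$$c(x_{\rm hi})=1,\qquad0<|c(x_{\rm lo})|\le\min\Bigl\{\frac\eta2,\frac1{\kappa_r(m_0)}\Bigr\},\qquad2\le\|c\|\le2+4\eta.$$

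*Proof.* Start with a circuit attaining $\kappa_r(m_0)$. Let $x_{\rm hi}\ne x_{\rm lo}$ carry its largest and smallest nonzero absolute values. Scale it so that $c(x_{\rm hi})=1$. Then $\|c\|\le d+1$.

Take a copy of $\psi$ on fresh words, and glue $x_{\rm hi}$ to any cell $b\ne\mathbf 0$ in its support. Replace $c$ by the circuit $\psi-\psi(b)c$, and let the new $x_{\rm hi}$ be the cell $\mathbf 0$ of this copy. The value at $x_{\rm lo}$ is multiplied by a nonzero factor of size at most $\eta/2$. The new norm is at most $2+\eta+(\eta/2)\|c\|$.

After $T$ such steps, the norm is at most

$$\frac{2+\eta}{1-\eta/2}+(\eta/2)^T(d+1)\le2+4\eta.$$

It is at least 2, because the total mass is zero and $c(x_{\rm hi})=1$. ∎

### 3.3 A Family of Tables with Equal Margins

Let $\eta$ be the reciprocal of a large integer, to be chosen in terms of $r$ and $\varepsilon$. Constants in $O(\cdot)$ depend only on $r$. Put

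$$L=\eta^{-2},\qquad m_0=m-\lceil C\ln m\rceil,\qquad\kappa_0=\kappa_r(m_0).$$

Since $T=O(\ln m)$, we can choose $C\ge4^r\eta^{-4}$ so that $RT+L(r+1)\le C\ln m$ for all large $m$. Let $c$ be the circuit of Lemma 8.

On $r+1$ words, the parity measure $\omega(x)=(-1)^{|x|}$ is a circuit. Take $L$ copies $\omega_1,\dots,\omega_L$ on fresh words, and glue the cell $\mathbf 0$ of each in turn to $x_{\rm lo}$. By Lemma 6, the null measures on the resulting set are exactly the linear combinations of $c,\omega_1,\dots,\omega_L$. Add constant words to bring the total to $m$, and complement words so that $x_{\rm hi}=\mathbf 1$.

Let $c^\circ$ be $c$ with its entry at $x_{\rm lo}$ deleted. Write

$$c-c(x_{\rm lo})\,\omega_j=c^\circ+\mu_j^+-\mu_j^-,\tag{6}$$

where $\mu_j^+$ and $\mu_j^-$ are the positive and negative parts on the cells of copy $j$ other than $x_{\rm lo}$. Both are nonzero, because $r+1\ge2$. Also $\|\mu_j^+\|+\|\mu_j^-\|\le2^{r+1}/\kappa_0$.

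Choose a rational step size $h\in[(1-\eta)h_*,h_*]$, where

$$h_*=\min\Bigl\{\frac\eta{\sqrt n},\ \frac{\eta^3\kappa_0}{2^rn}\Bigr\}.\tag{7}$$

For $t=0,\dots,L$, define

$$P_t=\lambda|c^\circ|+ht\,c^\circ+h\sum_{j\le t}\mu_j^++h\sum_{j>t}\mu_j^-,\tag{8}$$

with $\lambda$ chosen so that $P_0$ has total mass one. We check three properties.

*They are tables with equal margins.* Since $n\ge\eta^{-4}$, we have $hL\le\eta$. Also $\|c^\circ\|=2+O(\eta)$, and therefore $\lambda=\frac12+O(\eta)$. On the support of $c^\circ$ we have $P_t\ge(\lambda-\eta)|c^\circ|$, so $P_t$ is nonnegative. By (6), $P_t-P_{t-1}$ is null. The targets are

$$\theta_t=\lambda+ht=\tfrac12+O(\eta).$$

*Each has $\sigma^2=0$.* Suppose that $\alpha c+\sum_j\alpha_j\omega_j$ is supported on the occupied cells of $P_t$. Each copy $j$ has an unoccupied cell other than $x_{\rm lo}$, which forces $\alpha_j=0$. The cell $x_{\rm lo}$ is also unoccupied, which then forces $\alpha=0$. So the support is independent, and in particular has at most $d$ cells.

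*Neighbors are hard to distinguish.* Apply $1-\operatorname{Aff}(P,Q)=\frac12\sum(\sqrt P-\sqrt Q)^2$ separately to the support of $c^\circ$ and to copy $t$. This gives

$$1-\operatorname{Aff}(P_{t-1},P_t)\le\frac{h^2\|c^\circ\|}{8(\lambda-\eta)}+\frac{2^rh}{\kappa_0}.$$

By (7) and Bernoulli's inequality,

$$\operatorname{Aff}(P_{t-1},P_t)^n\ge1-\eta^2/2-O(\eta^3).\tag{9}$$

### 3.4 The Error of an Arbitrary Estimator

We use the Bayesian argument of Weiss and Weinstein (1985), which tolerates supports that change with the parameter. Suppose first that the sample $s$ consists of $n$ independent draws. Averaging over the estimator's own randomness does not increase its MSE, so we may assume that it is deterministic.

Put the prior $p_t\propto\sin^2\frac{\pi(t+1)}{L+2}$ on $t=0,\dots,L$. The sine addition formula gives

$$\sum_t\sqrt{p_tp_{t+1}}=\cos\frac\pi{L+2}=1-O(\eta^4).$$

Let $v_t(s)=\sqrt{p_tP_t^{\otimes n}(s)}$, with $v_t=0$ for all other integers $t$. By (9),

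$$\rho:=\sum_{t,s}v_t(s)v_{t+1}(s)\ge1-\eta^2/2-O(\eta^3).$$

Shifting the index $t$ gives the identity

$$\sum_{t,s}(\hat\theta(s)-\theta_t)\,v_t(s)\,\bigl(v_{t+1}(s)-v_{t-1}(s)\bigr)=h\rho.$$

Moreover,

$$\sum_{t,s}(v_{t+1}-v_{t-1})^2\le4\sum_{t,s}(v_{t+1}-v_t)^2=8(1-\rho).$$

The Cauchy–Schwarz inequality now yields

$$\sum_tp_t\,\mathrm{MSE}_t\ \ge\ \frac{h^2\rho^2}{8(1-\rho)}\ \ge\ \Bigl(\frac14-O(\eta)\Bigr)\min\Bigl\{\frac1n,\frac{\eta^4\kappa_0^2}{4^rn^2}\Bigr\}.$$

For small enough $\eta$, this gives (3) with $\varepsilon/2$ in place of $\varepsilon$, and also $|\theta_t-\frac12|\le\varepsilon$.

Finally, the tables $P_t$ are rational. They are realized by corpora of any size $D$ that is a multiple of their common denominator. As $D\to\infty$, the law of the first $n$ documents tends to $P_t^{\otimes n}$. The sample space is finite, so the least Bayes risk converges too. Taking $D$ large proves Theorem 1. ∎

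### 3.5 Sketches, Empty Cells, and Sparse Data

*Sketches.* Li and Church discard the postings that lie beyond the sketch that ends first. Keeping them does not avoid the bound.

Let $n\ge m$, and suppose that word $i$ stores its first $k_i\le(1-\varepsilon)nf_i/D$ postings. In our corpora, $f_i/D\ge\theta\ge1/3$. Chernoff's bound holds for sampling without replacement (Hoeffding 1963). Hence the first $n$ documents determine all the sketches, except with probability at most $me^{-\varepsilon^2n/6}=o(n^{-2})$. Estimates may be clipped to $[0,1]$. So for large $m$, every estimator based on the complete sketches and the margins obeys (3), with $\frac14-2\varepsilon$ in place of $\frac14-\varepsilon$.

*Empty cells.* Mix every $P_t$ with the same small multiple of the uniform table. The margins remain equal and every cell becomes occupied. By continuity, $\sigma^2$ can be made arbitrarily small while (3) still holds.

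*Sparse data.* Add one word that occurs in every document, and then add any number of documents containing none of the words. We still have $\sigma^2=0$: multiply the constant term of the interpolating polynomial by the new variable. The new sketches can be simulated from the old ones by interleaving the empty documents at random. So the lower bound for sketches, expressed in document counts, persists when all the ratios $f_i/D$ are arbitrarily small.

## 4. When Is the Sample Large Enough?

We prove Theorem 2. Write $\kappa=\kappa_r(m)\ge1$.

**Lemma 9.** *For every table, some minimizer $g_*$ in (1) satisfies $|g_*(x)|\le\kappa$ on the whole cube.*

*Proof.* Suppose first that all cells are occupied. For each independent set $B$ of $d$ cells, let $g_B\in\mathcal L$ interpolate $y$ on $B$. Cramer's rule and the Cauchy–Binet formula express the least squares fit as a convex combination of the $g_B$ (Ben-Tal and Teboulle 1990). The weights are proportional to $\det[\phi(x)]_{x\in B}^2\prod_{x\in B}P(x)$.

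If $\mathbf 1\notin B$, then $g_B=0$. Otherwise $g_B(x)$ is the coefficient of $\phi(\mathbf 1)$ when $\phi(x)$ is expanded in the basis $B$. Up to sign, this coefficient is 0, 1, or a ratio of two entries of a circuit. So $|g_B|\le\kappa$, and hence $|g_*|\le\kappa$.

For a general table, mix in a vanishing multiple of the uniform table and take a convergent subsequence of minimizers. ∎

We use the following result of Hazan, Agarwal, and Kale (2007). Let $\mathcal G\subset\mathbb R^d$ be a convex body, and suppose that losses $F_1,\dots,F_n$ arrive one at a time, with each $e^{-\alpha F_t}$ concave on $\mathcal G$. Their exponentially weighted algorithm chooses $g_t\in\mathcal G$ before seeing $F_t$, and guarantees

$$\sum_tF_t(g_t)\le\min_{g\in\mathcal G}\sum_tF_t(g)+\frac d\alpha\,(1+\ln(n+1)).\tag{10}$$

Let $X_1,\dots,X_n$ be independent draws from $P$. Take

$$\mathcal G=\{g\in\mathcal L:\max_x|g(x)|\le\kappa\},\qquad F_t(g)=(y(X_t)-g(X_t))^2.$$

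The function $e^{-\alpha z^2}$ is concave where $2\alpha z^2\le1$. Since $|y-g|\le2\kappa$, we may take $\alpha=1/(8\kappa^2)$. Define

$$\hat\theta=\frac1n\sum_{t=1}^n\bigl[\,y(X_t)-g_t(X_t)+Pg_t\,\bigr].$$

The margins supply $Pg_t$. Given the earlier draws, term $t$ has mean $\theta$ and variance at most $P(y-g_t)^2$. The estimator is therefore unbiased, and its terms are uncorrelated. By (10) and Lemma 9,

$$n^2\,\mathrm{MSE}\le\mathrm E\sum_tF_t(g_t)\le n\sigma^2+8d\kappa^2(1+\ln(n+1)).$$

This proves Theorem 2. ∎

## 5. How Unbalanced Can a Circuit Be?

We prove Theorem 3. By Cramer's rule, the nonzero entries of a circuit are proportional to nonzero minors, of order at most $d$, of a 0/1 matrix. By Hadamard's inequality, these minors have absolute values between 1 and $d^{d/2}$. This proves the upper bound.

For the lower bound we use the theorem of Alon and Vũ (1997): the largest possible absolute value of an entry in the inverse of an invertible $q\times q$ 0/1 matrix is $q^{(1/2+o(1))q}$.

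### 5.1 One Amplification Step

Let $q=\lfloor m/r\rfloor$. By that theorem, $\mathbb R^{q-1}$ has a 0/1 basis in which the expansion of the unit vector $e_1$ has coefficient $\pm\chi$ on some basis vector $b$, where $\chi=q^{(1/2+o(1))q}$.

Replace $b$ by $b+e_q$, and adjoin $e_q$. This gives a 0/1 basis $B$ of $\mathbb R^q$ in which the expansion of $e_1$ has coefficient $\pm\chi$ on $e_q$. Exchanging coordinates 1 and $q$ gives a basis $B'$ in which the expansion of $e_q$ has coefficient $\pm\chi$ on $e_1$.

### 5.2 Chaining the Steps

List the $N=q^{r-1}$ unit tensors of $(\mathbb R^q)^{\otimes(r-1)}$ as $\tau_1,\dots,\tau_N$ in snake order, so that consecutive tensors differ in exactly one factor. For $r=1$, the list consists of the scalar 1. Put $(B_j,o_j)=(B,e_q)$ for odd $j$, and $(B_j,o_j)=(B',e_1)$ for even $j$.

Start from the basis $\{b\otimes\tau_j:b\in B_j,\ j\le N\}$. For each $j<N$, replace $o_j\otimes\tau_j$ by $o_j\otimes(\tau_j+\tau_{j+1})$. The result is still a basis, by block triangularity. Each of its members is a tensor product of $r$ nonzero 0/1 vectors.

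Expand $e_1\otimes\tau_1$ in this basis. Let $a_j$ be the coefficient of the member that comes from $o_j\otimes\tau_j$. The component along $\tau_1$ gives $|a_1|=\chi$. The component along $\tau_{j+1}$ says that the coefficients in block $j+1$ expand $-a_jo_j$ in the basis $B_{j+1}$. Hence $|a_{j+1}|=\chi|a_j|$, and $|a_N|=\chi^N$.

### 5.3 From Tensors to Cells

Since $\kappa_r$ is nondecreasing in the number of words, we may work with $rq$ words, divided into $r$ groups of size $q$. Call a set of words, or the corresponding monomial, *transversal* if it has exactly one word from each group. The transversal coordinates of $\phi(x)$ form the tensor $x^{(1)}\otimes\cdots\otimes x^{(r)}$, where $x^{(i)}$ is the part of $x$ in group $i$. So each member of the tensor basis corresponds to a cell.

Now take the non-transversal cells with at most $r$ words. Their vectors $\phi(x)$ vanish on the transversal coordinates. By triangularity under inclusion, they form a basis for the remaining coordinates. Together with the cells of the tensor basis, they give a basis of the whole space.

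In this basis, expand $\phi$ of the cell whose tensor is $e_1\otimes\tau_1$. The transversal coordinates force a coefficient of size $\chi^N$. The expansion is thus a circuit with two entries in ratio $\chi^N$, and

$$2\ln\kappa_r(m)\ge2N\ln\chi=(1+o(1))\,q^r\ln q.$$

This proves Theorem 3. ∎

## 6. An Improvement Based on Signed Margins

We prove Theorem 5. Every document contributes to the signed margins, including the rare documents that the sample misses. The signed margins say nothing directly about $y$, but for a single cell this turns out not to matter.

### 6.1 The Estimator

Suppose that $\theta>0$. Let $G=P\phi\phi^{\mathsf T}$, and let $G^+$ be its pseudoinverse. Define

$$u(x)=\phi(\mathbf 1)^{\mathsf T}G^+\phi(x),\qquad K=Pu^2.$$

Since $\phi(\mathbf 1)$ lies in the range of $G$, we have $P(ug)=g(\mathbf 1)$ for all $g\in\mathcal L$. Also $P(yg)=\theta g(\mathbf 1)$. Hence $\theta u$ is the orthogonal projection of $y$ onto $\mathcal L$, and

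$$P(y-\theta u)^2=\sigma^2,\qquad\theta K\le1.\tag{11}$$

So the best fit depends only on $G$ and the scalar $\theta$. We estimate $G$ from the signed margins and $\theta$ from the sample.

Let $\zeta_1,\dots,\zeta_\ell$ be the sets of signed margins, each divided by $\sqrt D$. Put

$$\tilde G=\frac1\ell\sum_{i=1}^\ell\zeta_i\zeta_i^{\mathsf T},\qquad\tilde u(x)=\phi(\mathbf 1)^{\mathsf T}\tilde G^+\phi(x),\qquad w=\tilde u-P\tilde u.$$

The ordinary margins supply $P\tilde u$. With independent draws $X_1,\dots,X_n$, the estimator is

$$\hat\theta=\frac1n\sum_ty(X_t)-\frac1{n(n-1)}\sum_{s\ne t}y(X_s)\,w(X_t),\tag{12}$$

clipped to $[0,1]$. If $\theta=0$, it is exactly zero, so we continue to assume $\theta>0$.

### 6.2 The Conditional Variance

Condition on the signs. Before clipping,

$$\hat\theta-\theta=\frac1n\sum_t\bigl[y(X_t)-\theta-\theta w(X_t)\bigr]-\frac1{n(n-1)}\sum_{s\ne t}(y(X_s)-\theta)\,w(X_t).$$

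The two terms have mean zero and are uncorrelated. The first has variance at most $P(y-\theta\tilde u)^2/n$. The second has variance

$$\frac{\operatorname{Var}(y)\operatorname{Var}(w)+\operatorname{Cov}(y,w)^2}{n(n-1)}.$$

Since $y-\theta u$ is orthogonal to $\mathcal L$, the conditional MSE is at most

$$\frac{\sigma^2+\theta^2P(\tilde u-u)^2}n+\frac{2\theta\,P\tilde u^2}{n(n-1)}.\tag{13}$$

If the exact margins up to order $2r$ happen to be known, then $G$ is known and we can take $\tilde u=u$. In that case (13) is at most $\sigma^2/n+2/(n(n-1))$, whatever the value of $m$. Here $\sigma^2$ is still the benchmark for order $r$.

### 6.3 The Unconditional Error

Work within the range of $G$, which contains every $\zeta_i$. Put

$$v=G^{-1/2}\phi(\mathbf 1),\qquad M=G^{-1/2}\tilde GG^{-1/2}.$$

Then $\|v\|_2^2=K$. The matrix $M$ is the average of $\ell$ independent copies of $zz^{\mathsf T}$, where $z=\sum_j\xi_jb_j$ for fixed vectors with $\sum_jb_jb_j^{\mathsf T}=I$.

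The vector $z$ is centered, isotropic, and subgaussian with an absolute constant. A matrix with $\ell$ independent such rows, in at most $d$ dimensions, has least singular value at least $\sqrt\ell-C_1(\sqrt d+t)$ with probability at least $1-2e^{-t^2}$. Here $C_1$ is absolute (Vershynin 2018, Theorem 4.6.1). So for a suitable $C_0$, we have $M\succeq I/2$ except with probability $n^{-2}$. On this event,

$$P\tilde u^2=\|M^{-1}v\|_2^2\le4K,\qquad P(\tilde u-u)^2=\|(M^{-1}-I)v\|_2^2\le4\|(M-I)v\|_2^2.$$

Expanding the fourth moments of the signs gives

$$\mathrm E\,(z\cdot a)^2(z\cdot v)^2\le\|a\|_2^2\|v\|_2^2+2(a\cdot v)^2.$$

Summing over an orthonormal basis of vectors $a$, we obtain

$$\mathrm E\|(M-I)v\|_2^2=\frac{\mathrm E\,\|z\|_2^2(z\cdot v)^2-K}\ell\le\frac{(d+1)K}\ell.$$

Substitute these bounds into (13), and use $\theta K\le1$. Because of the clipping, the exceptional event adds at most $n^{-2}$. This gives (5). ∎

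## 7. Related Work: Comparison with Large-Sample Guarantees

Adjusting a sample table to known margins goes back to Deming and Stephan (1940). Haberman (1984) and Bickel, Ritov, and Wellner (1991) develop the asymptotic theory for a fixed distribution. Our results are consistent with that theory, and with the experiments of Li and Church, which involve at most four words. The hard tables of Theorem 1 depend on $n$.

Later work allows many constraints or finite samples, under conditions on the distribution. Zhang, Brown, and Cai (2019) estimate means using a growing number of covariates under moment conditions. Portier and Segers (2019) attain the efficient rate with $m$ control variates when the largest leverage is $o(n/m)$. Liu et al. (2024) give non-asymptotic bounds for raking with two categorical variables, in terms of the smallest margin.

These results give sufficient conditions for particular estimators. Theorems 1–3 describe what all estimators can do when the only assumption is that the data are binary. We know of no earlier determination of this threshold. Shamir (2015) shows that the size of the coefficients controls the difficulty of learning a linear predictor under squared loss. That does not by itself bound the error for $\theta$, because an estimator of one number need not produce a predictor.

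Several ingredients are borrowed:

- Hiding a large effect in a rare outcome is the idea of Bahadur and Savage (1956). Here the data are bounded, and the effect passes through the margins.
- The Fibonacci matrix of Section 1.3 is of the kind studied by Graham and Sloane (1984). The matrices of Alon and Vũ build on Håstad (1994).
- The snake ordering of Section 5.2 adapts an idea from Podolskii's (2009) construction of polynomial threshold functions with large weights.
- Lemma 6 is a form of the matroid 2-sum. Lemma 7 uses the symmetrization of Minsky and Papert (1969) to obtain a dual polynomial for OR.
- The estimator of Section 4 is an adaptive control variate method (see Kim and Henderson 2007).
- Signed margins are the sketches of Alon, Matias, and Szegedy (1996). Sketching only the Gram matrix of a regression resembles the Hessian sketch of Pilanci and Wainwright (2016).

## 8. Conclusion

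A sample and the document frequencies cannot deliver the multi-way variance formula on all corpora until the sample has $m^{(1+o(1))m}$ documents. Below that size, there are tables on which the formula promises an exact answer while the margin-free baseline is asymptotically minimax. This is a worst-case statement about very large corpora, and we make no claim that natural text behaves this way.

The cause is that rare documents can change what the margins imply. Signed margins include those documents. They can be accumulated in the same pass as the document frequencies, and they reduce the requirement to $O(m)$ stored numbers per word.

Two questions remain open. For $r\ge2$, our bounds on the logarithm of the threshold differ by the constant factor $r^r/(r-1)!$. We also do not know whether $o(m)$ signed margins per word would suffice.
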